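# A Short Analysis of the Potra–Ye Interior Point Method for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the Potra–Ye theorem for continuously differentiable monotone complementarity problems with a strictly feasible starting point. Every inexact step lowers the primal-dual potential by a constant, and under a scaled Lipschitz condition one linear system per step suffices. The constants and parameter ranges are unchanged. We also shorten the analysis of limit points and, for a strictly complementary solution with invertible and stable reduced Jacobians, of the switch to Newton's method. The switching bound in the 1994 manuscript needs a correction, which we supply.

**Key words:** Monotone operator, potential reduction, scaled Lipschitz condition.
**Abbreviated title:** A short analysis of potential reduction
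**AMS(MOS) classification:** 90C33

## 1 Introduction

This paper simplifies the proofs of three types of results obtained by Potra and Ye [8] for monotone nonlinear complementarity problems. All references to [8] concern the manuscript of July 1994. We have not compared it with the journal version.

The first result, which we regard as the main theorem, is the constant reduction of the potential and the resulting complexity bound (Theorem 2.2 and Corollary 3.4 of [8]). It builds on Kojima, Mizuno and Yoshise [4] for linear problems and on [5, 7] for convex programs. The proof in [8] quotes two estimates from [4], leaves a lemma to the techniques of [5], and does not show that a step exists for general monotone operators. The closest self-contained proof we know is Gordon's [1], which covers exact steps for affine operators. Schork and Gondzio [9] allow inexact steps in linear programming, again quoting the two estimates. Huang and Mehrotra [3] study a different, homogeneous algorithm.

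The second result is that limit points are maximal complementary solutions. Its proof in [8] relies on two lemmas of Güler and Ye [2].

The third result is a test for switching to Newton's method, with a bound on the number of steps before the test is passed (Theorems 5.2 and 6.3 of [8]). It requires strict complementarity and further conditions on the Jacobian.

In Sections 2 and 3 we prove the main theorem in full. The plan is still that of [4], and relative displacements are also used in [1]. We make two simplifications.

- One weighted inner product turns the step into a normalized gradient step with a small error. The single inequality (2.8) then gives feasibility, the second-order estimate, the existence of a step, and the length of the Newton step.
- The gradient bound $\sqrt3/2$ of [4] follows from one application of the Cauchy–Schwarz inequality. The usual proof (see the appendix of [1]) needs an orthogonal decomposition, the deletion of coordinates, and the completion of a square. We have not seen the argument (2.9) elsewhere.

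Sections 4–6 are not needed for the main theorem. Section 4 derives the second result from the same estimate, and Section 5 condenses the Newton analysis of [8]. In Section 6 a single use of monotonicity replaces the auxiliary integral, Lemmas 6.1 and 6.2, and hypothesis (6.4) of [8]. Our switching bound has an extra problem-dependent term. An example shows that the bound of [8] fails with a problem-independent constant.

Throughout, $e$ is the vector of ones and $\|\cdot\|$ is the Euclidean or spectral norm. We write $X,S,W,Y$ for the diagonal matrices of $x,s,w,y$.

## 2 Potential reduction for problems with monotone operators

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. A *solution* is a pair $(x,s)$ with $x\ge0$, $s=F(x)\ge0$ and $x^Ts=0$. We suppose that
$$(x-x')^T(F(x)-F(x'))\ge0 \tag{2.1}$$
for all $x,x'>0$. By continuity this extends to $x,x'\ge0$. It also gives $h^TF'(x)h\ge0$ for $x>0$ and all $h$.

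On $\Omega^\circ=\{x>0:F(x)>0\}$ we use the potential of Tanabe [10] and Todd and Ye [11],
$$\phi_\rho(x,s)=\rho\log(x^Ts)-\sum_{i=1}^n\log(x_is_i)\ \ge\ (\rho-n)\log(x^Ts)+n\log n. \tag{2.2}$$
The inequality is that of the arithmetic and geometric means. Fix $\rho\in[n+\sqrt n,2n]$, $\beta>0$ and $C\ge0$ with
$$\beta(1+C\beta)\le\tfrac12,\qquad \gamma:=\tfrac{\sqrt3}{2}\beta(1-C\beta)-\beta^2(1+C\beta)^2>0. \tag{2.3}$$
In particular $C\beta<1$. For $x\in\Omega^\circ$ and $s=F(x)$ put
$$\omega=\min_i x_is_i,\qquad p=\frac{x^Ts}{\rho}e-Xs,\qquad \theta=\frac{\beta\sqrt\omega}{\|(XS)^{-1/2}p\|},$$
$$H(u)=X(F(x+u)-s)+Su-\theta p. \tag{2.4}$$
Here $p\ne0$ because $e^Tp<0$.

**Algorithm 2.1** (Potra and Ye)

**Initialization.** Take any $x^0\in\Omega^\circ$.

**Iteration.** At $x=x^k$, find $u$ with
$$\|H(u)\|\le C\beta^2\omega, \tag{2.5}$$
and set $x^{k+1}=x+u$, $s^{k+1}=F(x^{k+1})$.

It is understood that $x+u$ lies where $F$ is monotone, as [8, (2.23)] tacitly requires. This is no condition if $F$ is monotone on $\mathbb R^n$, and otherwise it means $x+u\ge0$. The steps constructed below satisfy it automatically.

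**Theorem 2.2** *Let $F$ be continuously differentiable and monotone. Then Algorithm 2.1 is well defined, and every step it permits satisfies $x^{k+1}\in\Omega^\circ$ and*
$$\phi_\rho(x^{k+1},s^{k+1})\le\phi_\rho(x^k,s^k)-\gamma. \tag{2.6}$$

**Proof.** Let $x\in\Omega^\circ$. Introduce the weights $w_i=x_is_i/\omega\ge1$, and set
$$\langle a,b\rangle=\sum_i w_ia_ib_i,\qquad |a|^2=\langle a,a\rangle,\qquad T=\sum_i w_i\ge n,\qquad g=W^{-1}e-\frac{\rho}{T}e.$$
Then $(XS)^{-1}p=(T/\rho)g$ and $\|(XS)^{-1/2}p\|=\sqrt\omega\,(T/\rho)|g|$. In terms of the relative displacements $a=X^{-1}u$ and $b=S^{-1}(F(x+u)-s)$, definition (2.4) becomes
$$(XS)^{-1}H(u)=a+b-\beta g/|g|. \tag{2.7}$$
Monotonicity says that $\langle a,b\rangle\ge0$. Since the weights are at least 1, any two vectors satisfy
$$\|a\|^2+\|b\|^2+2\langle a,b\rangle\le|a+b|^2. \tag{2.8}$$

*The gradient.* One weight equals 1, say $w_1$. By the Cauchy–Schwarz inequality,
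$$\sum_i\frac1{w_i}-\frac34=\frac{(1/2)^2}{w_1}+\sum_{i>1}\frac1{w_i}\ \ge\ \frac{(n-1/2)^2}{T}\ >\ \frac{n^2-n}{T}. \tag{2.9}$$
As $|g|^2=\sum_i1/w_i-(n^2-(\rho-n)^2)/T$ and $(\rho-n)^2\ge n$, we get $|g|>\sqrt3/2$.

*The step.* Let $u$ satisfy (2.5) and put $r=a+b$. The vector (2.7) has weighted norm at most $\|H(u)\|/\omega\le C\beta^2$. Hence
$$|r|\le\beta(1+C\beta)\le\tfrac12,\qquad \langle g,r\rangle\ge|g|(\beta-C\beta^2)\ge\tfrac{\sqrt3}2\beta(1-C\beta). \tag{2.10}$$
By (2.8), $\|a\|,\|b\|\le\frac12$. Thus $x^+=X(e+a)$ and $s^+=F(x^+)=S(e+b)$ are positive.

*The potential.* The step multiplies $x_is_i$ by $(1+a_i)(1+b_i)$, and $x^Ts$ by $1+(\langle e,r\rangle+\langle a,b\rangle)/T$. We have $\log(1+t)\le t$. For $t\ge-\frac12$ we also have $\log(1+t)\ge t-t^2$, because the difference vanishes at 0 and has derivative $t(1+2t)/(1+t)$. Using $\rho/T\le2$ and (2.8), we obtain
$$\begin{aligned}
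\phi_\rho(x^+,s^+)-\phi_\rho(x,s)&\le\frac\rho T\langle e,r\rangle-e^Tr+2\langle a,b\rangle+\|a\|^2+\|b\|^2\\
&\le-\langle g,r\rangle+|r|^2.
\end{aligned}\tag{2.11}$$
By (2.10) this is at most $-\gamma$.

*Existence.* Minimize $f(u)=|(XS)^{-1}H(u)|$ over the ellipsoid $\|X^{-1}u\|\le2\beta$, on which $x+u\ge0$. On its boundary, (2.7) and (2.8) give $f\ge2\beta-\beta=f(0)$. So there is an interior minimizer $u$, and $x+u>0$. The Jacobian $H'(u)=X(F'(x+u)+X^{-1}S)$ is nonsingular, since its second factor has a positive definite quadratic form. Therefore $\nabla(f^2)(u)=0$ forces $H(u)=0$. □

Combining (2.2) and (2.6), for every $\epsilon>0$ we have
$$(x^k)^Ts^k<\epsilon\quad\text{whenever}\quad k>K(\epsilon):=\frac{\phi_\rho(x^0,s^0)-n\log n+(\rho-n)\log(1/\epsilon)}{\gamma}. \tag{2.12}$$

## 3 Complexity under a scaled Lipschitz condition

Following Zhu [12] and [8], suppose that for some increasing $\psi:(0,1)\to(1,\infty)$,
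$$\|X(F(x+h)-F(x)-F'(x)h)\|\le\psi(\alpha)\,h^TF'(x)h \tag{3.1}$$
whenever $x>0$ and $\|X^{-1}h\|\le\alpha<1$. With $C=\psi(\beta)/4$, our conditions on $\rho$ and $\beta$ are exactly (3.4) of [8]. Every sufficiently small $\beta$ is admissible.

**Algorithm 3.1** (Algorithm 3.3 of [8])

**Initialization.** Take $x^0\in\Omega^\circ$, $\rho\in[n+\sqrt n,2n]$, and $\beta$ satisfying (2.3) with $C=\psi(\beta)/4$.

**Iteration.** At $x=x^k$, solve
$$(XF'(x)+S)u=\theta p, \tag{3.2}$$
and set $x^{k+1}=x+u$, $s^{k+1}=F(x^{k+1})$.

**Corollary 3.2** *Under the hypothesis of Theorem 2.2 and condition (3.1), Algorithm 3.1 is well defined and is an instance of Algorithm 2.1. Its iterates stay in $\Omega^\circ$ and obey (2.12). For fixed $\gamma$, the gap therefore falls below $\epsilon$ within*
$$O\big(\phi_\rho(x^0,s^0)-n\log n+(\rho-n)|\log\epsilon|\big)$$
*steps.*

**Proof.** The matrix in (3.2) is $H'(0)$, which is nonsingular as above. Put $a=X^{-1}u$ and $\tilde b=S^{-1}F'(x)u$. Then $a+\tilde b=\beta g/|g|$ and $\omega\langle a,\tilde b\rangle=u^TF'(x)u\ge0$. So (2.8) gives $\|a\|\le\beta$, and $x+u>0$. Since $4\langle a,\tilde b\rangle\le|a+\tilde b|^2=\beta^2$,
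$$\|H(u)\|=\|X(F(x+u)-F(x)-F'(x)u)\|\le\psi(\beta)\,\omega\langle a,\tilde b\rangle\le C\beta^2\omega.\qquad\square$$

This completes the proof of the main theorem.

## 4 Maximal complementarity of limit points

A solution is *maximal* if each of its components is positive whenever that component is positive in some solution. It is *strictly complementary* if $x+s>0$. The next result contains Theorems 4.1 and 4.2 of [8] and does not use (3.1).

**Theorem 4.1** *Under the hypothesis of Theorem 2.2 there is $\xi>0$ such that $x^k\ge\xi\bar x$ and $s^k\ge\xi\bar s$ for all $k$ and all solutions $(\bar x,\bar s)$. Every limit point of $\{(x^k,s^k)\}$ is a maximal solution. If $(\bar x,\bar s)$ is strictly complementary, then $\{i:x_i^k\ge s_i^k\}=\{i:\bar x_i>0\}$ for all large $k$.*

**Proof.** For the same step, estimate (2.11) holds for $\phi_n$ with $g+(\rho-n)e/T$ in place of $g$. Since $|e|=\sqrt T$,
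$$\phi_n(x^+,s^+)-\phi_n(x,s)\le-\gamma+\frac{\rho-n}{T}|e||r|\le-\gamma+\frac n{\sqrt T}.$$
Now $\phi_n=\sum_i\log(T/w_i)\le n\log T$. Thus a step raises $\phi_n$ by at most $n$, and cannot raise it when $\phi_n\ge2n\log(n/\gamma)$. So $\phi_n$ stays below some constant $M$. Each term $\log(T/w_i)$ is nonnegative, so all iterates satisfy $x_is_i\ge\xi x^Ts$ with $\xi=\exp(-M)$.

By (2.1), $\bar x^Ts+\bar s^Tx\le x^Ts\le x_is_i/\xi$. This gives $x_i\ge\xi\bar x_i$ and $s_i\ge\xi\bar s_i$. The other assertions follow because $x_i^ks_i^k\to0$ by (2.12). □

The threshold argument for $\phi_n$ is taken from [8], and the comparison with $(\bar x,\bar s)$ from [2].

## 5 Local quadratic convergence of Newton's method

Fix $1\le m\le n$ and write $F(y,0)=(G(y),\overline G(y))$, where $y,G(y)\in\mathbb R^m$. Assume (3.1). Applying it with $x=(y,te)$ and $h=(u,0)$, and letting $t\downarrow0$, we find
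$$\|Y(G(y+u)-G(y)-G'(y)u)\|\le\psi(\alpha)\,u^TG'(y)u \tag{5.1}$$
for $y>0$ and $\|Y^{-1}u\|\le\alpha<1$.

As in [8], assume that $G'(y)$ is invertible for all $y>0$. Assume also that, for some increasing $\psi_1:(0,1)\to(1,\infty)$ and the same $y,u,\alpha$,
$$\|(YG'(y+u)Y)^{-1}\|\le\psi_1(\alpha)\kappa(y),\qquad \kappa(y):=\|(YG'(y)Y)^{-1}\|. \tag{5.2}$$
Define
$$\mu(y)=\kappa(y)\|YG(y)\|,\qquad \psi_2(\alpha)=\frac{(1+\alpha)\psi(\alpha)\psi_1(\alpha)}{(1-\alpha)^2}.$$
Since $(1-\alpha)y\le y+u\le(1+\alpha)y$, condition (5.2) implies
$$\mu(y+u)\le\frac{\psi_2(\alpha)}{\psi(\alpha)}\,\kappa(y)\,\|YG(y+u)\|. \tag{5.3}$$
Fix $\alpha^*\in(0,\frac12)$ with $\alpha^*\psi_2(\alpha^*)\le\frac12$; in [8] equality is chosen. The switching test of [8] is $\mu(y^0)\le\alpha^*$.

**Theorem 5.1** *Under the assumptions of this section, let $y^0>0$, $0<\alpha\le\alpha^*$ and $\mu(y^0)\le\alpha$. Put $\tau=\alpha\psi_2(\alpha)\le\frac12$. Then the iterates $y^{j+1}=y^j-G'(y^j)^{-1}G(y^j)$ are positive and converge to a zero $y^\infty>0$ of $G$, with*
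$$\|y^j-y^\infty\|\le2\|Y^0\|\,\tau^{2^j}.$$

**Proof.** If $\mu(y)\le\alpha$, the Newton step $u$ satisfies $\|Y^{-1}u\|\le\mu(y)<1$, so $y+u>0$. Moreover
$$u^TG'(y)u=-u^TG(y)\le\mu(y)\|YG(y)\|.$$
By (5.1), (5.3) and induction, the numbers $\mu_j=\mu(y^j)$ obey $\mu_{j+1}\le\psi_2(\alpha)\mu_j^2\le\mu_j/2$. Hence $\psi_2(\alpha)\mu_j\le\tau^{2^j}$.

Step $j$ multiplies each coordinate by a factor in $[1-\mu_j,1+\mu_j]$, and $\sum_j\mu_j\le2\alpha<1$. So $y^j$ has a positive limit, at which $\mu$, and therefore $G$, vanishes. Also $y^j\le\exp(2\alpha)y^0\le\psi_2(\alpha)y^0$. Summing the steps from $j$ onward gives $\|y^j-y^\infty\|\le2\psi_2(\alpha)\|Y^0\|\mu_j$. □

The recursion for $\mu_j$ is that of [8].

## 6 The complexity of the hybrid method

Keep the assumptions of Section 5, and suppose that there is a strictly complementary solution with $x^*=(y^*,0)$ and $y^*>0$. Thus $G(y^*)=0$ and $\overline G(y^*)>0$. As in Theorem 6.3 of [8], the partition of the indices is taken as given. Theorem 4.1 identifies it after finitely many steps.

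Let $A=Y^*G'(y^*)Y^*$, $\kappa^*=\|A^{-1}\|$ and $\Lambda=\max\{1,3\|Y^*\|\}$. By continuity there is $\delta_0>0$ with $\overline G(y^*+Y^*h)\ge0$ for $\|h\|\le\delta_0$. Put
$$\delta=\min\Big\{\delta_0,\ \frac{(\alpha^*)^2}{\Lambda\kappa^*\|A\|}\Big\}<\alpha^*. \tag{6.1}$$
For $\|h\|\le\alpha^*$, inequality (5.1) yields
$$\|Y^*G(y^*+Y^*h)-Ah\|\le\psi(\alpha^*)\,h^TAh\le\tfrac12\|Ah\|. \tag{6.2}$$
The next lemma tests monotonicity against a perturbed point, a device that goes back to Minty [6].

**Lemma 6.1** *Under these assumptions, let $x=(y,z)\ge0$, and let the first $m$ components of $s=F(x)$ be nonnegative. Then $d=(Y^*)^{-1}(y-y^*)$ satisfies*
$$\|d\|\le3\alpha+2\kappa^*x^Ts/\alpha\qquad\text{for }0<\alpha\le\delta.$$

**Proof.** Choose $q$ with $\|q\|=\alpha/\kappa^*$ and $d^Tq=\|d\|\|q\|$. Let $h=A^{-1}q$, so that $\|h\|\le\alpha$. Put $y'=y^*+Y^*h>0$, $x'=(y',0)$ and $q'=Y^*G(y')$. By (6.2), $\|q'-q\|\le\frac12\|q\|$. Using $(x')^Ts\ge0$, then (2.1), then $z^T\overline G(y')\ge0$, we obtain
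$$x^Ts\ge(x-x')^Ts\ge(x-x')^TF(x')\ge(d-h)^Tq'\ge\tfrac12\|q\|\,(\|d\|-3\alpha).\qquad\square$$

**Theorem 6.2** *Assume the hypothesis of Corollary 3.2, the invertibility of $G'(y)$ for $y>0$, condition (5.2), and a strictly complementary solution as above. Let $y^0$ consist of the first $m$ components of an iterate $x^k$ of Algorithm 3.1, where*
$$k>\frac1\gamma\Big(\phi_\rho(x^0,s^0)-n\log n+(\rho-n)\Big[\log(\|Y^*\|^2\kappa^*)+\log\frac{32}{\delta^2\|Y^*\|^2}\Big]\Big). \tag{6.3}$$
*Then $\mu(y^0)\le\alpha^*$. For $0<\epsilon\le\frac12$, the Newton iterates satisfy $\|y^j-y^*\|<\epsilon$ once $j\ge\log_2|\log_2\epsilon|$. If $F$ is affine, then $y^1=y^*$.*

**Proof.** By (2.12), $(x^k)^Ts^k<\delta^2/(32\kappa^*)$. Lemma 6.1 with $\alpha=\delta/4$ gives $\|(Y^*)^{-1}(y^0-y^*)\|\le\delta$. By (5.3) at $y^*$ and (6.2),
$$\mu(y^0)\le\psi_2(\alpha^*)\,\kappa^*\cdot\tfrac32\|A\|\delta\le\alpha^*/\Lambda.$$
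So Theorem 5.1 applies with $\alpha=\alpha^*/\Lambda$ and $\tau\le1/(2\Lambda)$. Lemma 6.1 at $x=(y^\infty,0)$, where $x^Ts=0$, gives $y^\infty=y^*$ on letting its parameter tend to 0. Since $2\|Y^0\|\le2(1+\delta)\|Y^*\|<\Lambda$,
$$\|y^j-y^*\|<\Lambda(2\Lambda)^{-2^j}\le2^{-2^j}.$$
For affine $F$ the first Newton step is exact. □

Theorem 6.3 of [8] states the bound $O(\phi_\rho(x^0,s^0)+(\rho-n)|\log(\|Y^*\|^2\kappa^*)|)$, without the last logarithm in (6.3). Its proof treats $G(y^0)$ as if it were the first $m$ components of $s^k$, in two inequalities that the manuscript itself marks with question marks. Some further dependence on $F$ is unavoidable.

**Example 6.3** Let $n=2$, $m=1$, $x^0=(\frac35,\frac35)$ and
$$F_\eta(x)=(x_1+x_2-1,\ x_1+x_2-1+\eta),\qquad 0\le\eta\le1.$$
This operator is affine and monotone, and $G(y)=y-1$. Conditions (3.1) and (5.2), and also (6.4) of [8], hold with functions independent of $\eta$. Fix these functions, together with $\rho$, $\beta$ and $\alpha^*$. For $\eta>0$, the pair $x^*=(1,0)$, $s^*=(0,\eta)$ is strictly complementary and $\|Y^*\|=\kappa^*=1$. The expression in the bound of [8] therefore stays bounded as $\eta\downarrow0$.

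For $\eta=0$, symmetry and feasibility give $x^k=(t_k,t_k)$ with $t_k>\frac12$. On this line the potential is $\rho\log2+(\rho-2)\log(t(2t-1))$, which increases with $t$. Hence $t_k\le\frac35$, and
$$\mu(t_k)=(1-t_k)/t_k\ge\tfrac23>\alpha^*\qquad\text{for all }k.$$
Each iterate of Algorithm 3.1 depends continuously on $\eta$. So for every $N$ there is $\eta>0$ for which the first $N$ iterates all fail the switching test. In (6.3) this is reflected by $\delta\le\delta_0\le\eta$.
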